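\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\operatorname{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\ER}{Erd\H{o}s--R\'enyi\ }

\title{The limits of adaptive initialization in network recovery\\ from voter model dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of an $n$-vertex graph from $M$ voter model trajectories of length $T$, when each initial state may be chosen after seeing the earlier trajectories. Consider undirected $k$-degenerate graphs with all degrees between $1$ and $\Delta$, where $(\log n)^{11}\le k\le\Delta\le n^{1-\delta}$ for a fixed $\delta>0$. We prove that the least number of update rounds that suffices in the worst case is
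\[
M\cdot T\asymp k\Delta\log(2\Delta/k)\log n\,.
\]
The lower bound holds for every $T$, and an efficient algorithm attains it with $T=1$. Initial states chosen in advance need $\Omega(\Delta^2\log n)$ rounds, even for planar graphs. For directed and undirected \ER graphs with $np\gg\log n$ and $p\le 1/2$, we show that every adaptive scheme still needs $M\cdot\min\{T,n\}=\Omega(n^2p^2\log n)$. This answers a question of Du, Ha and Sol\'e-Pi. Finally, we determine the adaptive complexity of every individual undirected graph without isolated vertices, up to a factor $O((\log n)^2)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and main results}

In the discrete-time \emph{voter model}, the vertices of a graph hold opinions in $\{\pm1\}$. In each round, all vertices independently copy the previous opinion of a uniformly random neighbor (an out-neighbor, if the graph is directed). An observer who sees only the opinions may hope to reconstruct the graph from them.

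Du, Ha and Sol\'e-Pi \cite{DHS25} determined how much data this takes for a directed \ER graph $G^*\sim\mathcal G(n,p)$, where $np\ge n^\delta$ and $p$ is at most a small constant. Given $M$ trajectories of length $T$ with independent uniform initial states, the threshold for exact recovery is
\begin{equation}\label{eq-DHS}
M\cdot\min\{T,n\}\asymp n^2p^2\log n\,.
\end{equation}
They also noted that $O(\Delta^2\log n)$ such trajectories with $T=1$ recover any graph of maximum degree $\Delta$. In \cite[Section~1.4]{DHS25} they ask whether anything is gained by choosing the initial states, in advance or adaptively, and whether \eqref{eq-DHS} survives. We show that \eqref{eq-DHS} does survive, and we determine how far the bound $\Delta^2\log n$ can be lowered.

An \emph{adaptive scheme} produces trajectories $(\x_m^{(0)},\cdots,\x_m^{(T)})$, $1\le m\le M$, one after another. The initial state $\x_m^{(0)}\in\{\pm1\}^n$ is any function of the first $m-1$ trajectories and of a random seed that is independent of the graph. The scheme is \emph{non-adaptive} if the initial states depend only on the seed. An \emph{estimator} is a function of the \emph{transcript} $\mathbf X$, which consists of the seed and all trajectories. We write $\Pb_G$ for the law of $\mathbf X$ when the graph is $G$.

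Graphs are undirected unless stated otherwise, logarithms are natural unless a base is shown, and $n$ is sufficiently large throughout. A graph is \emph{$k$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $k$. For integers $1\le k\le\Delta<n$, let $\mathfrak D(n,k,\Delta)$ be the set of $k$-degenerate graphs on $[n]$ with all degrees between $1$ and $\Delta$. When $k=\Delta$, the degeneracy condition is automatic.

We begin with the positive result.

\begin{theorem}\label{thm-main}
There is a universal constant $C$ such that, for all $1\le k\le\Delta<n$, some adaptive scheme with $T=1$ and
\[
M\le C\big(k\Delta\log(2\Delta/k)\log n+\Delta(\log n)^3\big)
\]
has an estimator $\widehat G$ with $\Pb_G[\widehat G=G]\ge 1-1/n$ for every $G\in\mathfrak D(n,k,\Delta)$. The scheme and the estimator run in polynomial time.
\end{theorem}

Our main lower bound shows that this is optimal, including both logarithms in the first term, provided that for a fixed $\delta\in(0,1)$,
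\begin{equation}\label{eq-assumption}
(\log n)^{11}\le k\le\Delta\le n^{1-\delta}\,.
\end{equation}

\begin{theorem}\label{thm-negative}
Assume \eqref{eq-assumption}. There is $c=c(\delta)>0$ such that, for every adaptive scheme with
\[
M\cdot T\le c\,k\Delta\log(2\Delta/k)\log n
\]
and every estimator $\widetilde G$, some $G\in\mathfrak D(n,k,\Delta)$ has $\Pb_G[\widetilde G=G]\le0.1$.
\end{theorem}

Under \eqref{eq-assumption}, the optimal number of rounds is therefore
\begin{equation}\label{eq-threshold}
M\cdot T\asymp k\Delta\log(2\Delta/k)\log n\,.
\end{equation}
For polylogarithmic $k$ and polynomial $\Delta$, this improves on $\Delta^2\log n$ almost quadratically. No choice of initial states made in advance achieves such an improvement, whatever the value of $T$.

\begin{theorem}\label{thm-nonadaptive}
Let $4\le\Delta\le n^{1-\delta}$. There is $c=c(\delta)>0$ such that, for every non-adaptive scheme with $M\cdot T\le c\Delta^2\log n$ and every estimator $\widetilde G$, some connected planar graph $G\in\mathfrak D(n,3,\Delta)$ has $\Pb_G[\widetilde G=G]\le0.1$.
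\end{theorem}

In an \ER graph with $np\gg\log n$, the degeneracy is comparable to the maximum degree. Here the lower bound in \eqref{eq-DHS} holds against every scheme.

\begin{theorem}\label{thm-ER}
Let $G^*\sim\mathcal G(n,p)$ be directed or undirected, with $np/\log n\to\infty$ and $p\le1/2$. For every adaptive scheme with
\[
M\cdot\min\{T,n\}\le10^{-8}\,n^2p^2\log n
\]
and every estimator $\widetilde G$, we have $\Pb[\widetilde G=G^*]\le0.1$.
\end{theorem}

Our last result concerns individual graphs. Write $\N_v$ for the neighborhood of $v$ and $d_v=|\N_v|$. Define the degree-weighted degeneracy
\[
\psi(G):=\max_{U\subseteq[n],\,|U|\ge2}\ \min_{v\in U}\ d_v\big(1+|\N_v\cap U|\big)\,.
\]
For instance, $\psi(G)=d(d+1)$ for a $d$-regular graph, and $\psi(G)\le2\Delta$ for a tree of maximum degree $\Delta$.

\begin{theorem}\label{thm-instance}
The following hold for graphs on $[n]$ without isolated vertices.

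\noindent(i) There is an adaptive procedure with $T=1$, given only $n$, with the following property. On every graph $G$, with probability at least $1-1/n$, it stops after $O(\psi(G)(\log n)^2)$ rounds and outputs $G$.

\noindent(ii) For every graph $G$ and every adaptive scheme with $1\le M\cdot T\le\psi(G)/8000$, there is a graph $G'$ that differs from $G$ in exactly one edge and satisfies $\TV(\Pb_G,\Pb_{G'})\le0.2$.
\end{theorem}

By (ii), a procedure that is correct with probability $0.9$ on all graphs needs $\Omega(\psi(G))$ rounds in expectation on \emph{each} graph $G$. So the procedure in (i) is optimal on every graph up to a factor $O((\log n)^2)$.

\subsection{Background and related work}

\textbf{Learning from voter dynamics}. The closest work is \cite{DHS25}. Theorem~\ref{thm-ER} extends their lower bound to adaptive schemes, to undirected graphs, and down to $np\gg\log n$. Our estimators use one-step correlations as theirs does, and we follow them in comparing the true graph with many local modifications of it. Vojnovic and Zhou \cite{VZ22} give upper and lower bounds for estimating the interaction matrix of a voter model from independent trajectories. Neither work treats adaptive initialization.

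\noindent\textbf{Learning by intervention}. Networks have been learned by setting the states of vertices under other dynamics, including contagion \cite{AHK14} and majority dynamics \cite{CEPT24}. The update of a single voter is the interleaving attack from the theory of fingerprinting codes, where a quadratic dependence on the coalition size is well known \cite{Tar08,HM12}. Our score in Section~\ref{sec-positive} is of the type introduced by Tardos \cite{Tar08}. The use of the chain rule for relative entropy against adaptive designs is standard; see, e.g., \cite{ACD13}.

\noindent\textbf{Degenerate graphs}. Removing low-degree vertices in stages is a familiar tool in distributed computing \cite{BE10,BMN11} and in graph reconstruction from other oracles \cite{HP25}. Theorem~\ref{thm-instance}(i) uses a weighted form of it. The levels in our main algorithm are computed by the multiplicative weights method \cite{AHK12}. Random graphs with many scales have been used to produce logarithmic obstructions for radio broadcast \cite{ABLP91} and obstructions to regular subgraphs \cite{PRS95}. These examples inspired the construction behind Theorem~\ref{thm-negative}.

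\subsection{Heuristics and challenges}

\textbf{Interpretation of threshold \eqref{eq-threshold}}. Suppose that $A$ neighbors of $i$ currently agree with $j$. The next update of $i$ then carries information at most $1/(d_i(1+A))$ about an additional edge from $i$ to $j$. A uniform state has $A\approx d_i/2$, which explains the factor $\Delta^2$.

Now suppose that the vertices of degree about $\Delta$, the \emph{hubs}, have been identified, and that each hub has at most $k$ hub neighbors. Give the opinion $+1$ to a random $1/k$ fraction of the hubs and to no other vertex. A given hub $j$ is selected once in $k$ rounds, and typically $A=O(1)$ when it is. This suggests that $k\Delta\log n$ rounds suffice.

The difficulty is that the hubs may themselves form layers of geometrically increasing size. Selecting vertices in one layer then increases $A$ in the others. The degree bound leaves room for about $\log(\Delta/k)$ layers that all interfere with each other, and this gives the remaining factor in \eqref{eq-threshold}.

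\noindent\textbf{Key challenges}. An adaptive scheme can learn most of the graph and then choose states that are very atypical for it. The lower bound therefore needs an estimate that holds for all $2^n$ states at once. For the upper bound, removing low-degree vertices may take $\log n$ stages even when $\Delta/k$ is small. Many stages must be handled at the same time.

\subsection{Technical overview}

Theorems~\ref{thm-negative}--\ref{thm-ER} rest on Lemma~\ref{lem-posterior}. If adding a typical non-edge costs only a small multiple of $\log n$ in relative entropy, then the true graph has vanishing posterior probability. The lemma needs only a first-moment bound, so no decorrelation of likelihood ratios is required. For Theorem~\ref{thm-negative}, the main step is Proposition~\ref{prop-layers}. It shows that any one state is informative about only $O(1)$ layers' worth of pairs. We prove it by comparing every layer with two reference layers, one for typical vertices and one for exceptional vertices.

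For Theorem~\ref{thm-main}, we compute a sequence of assignments of levels to the vertices. In most of these assignments, a given vertex has $O(k)$ neighbors at or above its level, and very few far above it. Levels about $\log_2(2\Delta/k)$ apart can then be queried together, with geometrically varying densities.

\subsection{Extensions and further questions}

The gain in Theorem~\ref{thm-main} uses the fact that an undirected edge can be learned at either endpoint. A directed graph with a vertex of out-degree $\Delta$ always needs $\Omega(\Delta^2)$ rounds, in the sense of Theorem~\ref{thm-instance}(ii); see the end of Section~\ref{sec-instance}.

We have not optimized the exponent $11$ in \eqref{eq-assumption}. For bounded $k$, and in particular for trees, our results leave the logarithmic factors undetermined. We also leave open the optimal number of adaptive trajectories for $\mathfrak D(n,k,\Delta)$ when a large value of $T$ is prescribed.

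\section{Preliminaries}

This section applies to both directed and undirected graphs. In the directed case, $\N_i$ is the out-neighborhood. We write w.h.p. for ``with probability $1-o(1)$''. If a random graph has a vertex with $d_i=0$, we let that vertex keep its opinion. This affects only an event of probability $o(1)$.

\subsection{The information carried by one edge}

Let $G$ have all $d_i\ge1$. For a state $\x$, put
\[
A_{ij}(\x):=\#\{u\in\N_i:x_u=x_j\}\,,\qquad c_{i\to j}(\x):=\frac{\one\{\x\ne\pm\one\}}{d_i\,(1+A_{ij}(\x))}\,.
\]
The \emph{cost} of a non-edge $e$ is $c_e:=c_{i\to j}+c_{j\to i}$ if $e=\{i,j\}$ is undirected, and $c_e:=c_{i\to j}$ if $e=(i,j)$ is directed.

\begin{lemma}\label{lem-cost}
From any state $\x$, the relative entropy of one round on $G$ with respect to one round on $G+e$ is at most $c_e(\x)$. Consequently, for every adaptive scheme,
\[
\KL(\Pb_G\,\|\,\Pb_{G+e})\le\E_G\sum_{m=1}^M\sum_{t=0}^{T-1}c_e(\x_m^{(t)})\,.
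\]
\end{lemma}

\begin{proof}
Write $d=d_i$ and $A=A_{ij}(\x)$. Adding $j$ to $\N_i$ changes the probability that $i$ adopts $x_j$ from $\theta=A/d$ to $\theta'=(A+1)/(d+1)$. These are equal if $A=d$, and in particular at consensus. Otherwise, the relative entropy is at most the $\chi^2$-divergence, which is
\[
\frac{(\theta-\theta')^2}{\theta'(1-\theta')}=\frac{d-A}{d^2(A+1)}\le\frac1{d(A+1)}\,.
\]
Vertices update independently, which gives the first claim. The second follows from the chain rule, because each initial state is the same function of the past under both laws.
\end{proof}

\begin{lemma}\label{lem-posterior}
Let $G^*$ contain each possible edge $e$ independently with probability $p_e$. Let $(w_e)$ be a probability vector such that $Qw_e\le p_e<1$ whenever $w_e>0$, where $Q\to\infty$. Fix a scheme. Suppose that w.h.p. $G^*$ is a graph $G$ with all $d_i\ge1$ that satisfies
\begin{equation}\label{eq-posterior}
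\sum_{e\notin G}w_e\ge\frac13\,,\qquad\sum_{e\notin G}w_e\KL(\Pb_G\,\|\,\Pb_{G+e})\le\frac{\log Q}{100}\,.
\end{equation}
Then every estimator satisfies $\Pb[\widetilde G=G^*]\le0.05+o(1)$.
\end{lemma}

\begin{proof}
Fix such a graph $G$ and put $K=(\log Q)/100$. All sums below are over non-edges of $G$ with $w_e>0$. Let $L_e$ be the likelihood of $\mathbf X$ under $G+e$ divided by its likelihood under $G$. Since $\E_G(\log L_e)^+\le\E_GL_e\le1$, we have
\[
\E_G(\log L_e)^-\le\KL(\Pb_G\,\|\,\Pb_{G+e})+1\,.
\]
By Markov's inequality, $\sum w_e(\log L_e)^-\le20(K+1)$ with $\Pb_G$-probability at least $0.95$. On this event, Jensen's inequality with $\omega=\sum w_e\ge1/3$ gives
\[
\sum w_eL_e\ge\omega\exp\big(-20(K+1)/\omega\big)\ge\tfrac13\ee^{-60}Q^{-0.6}\,.
\]
The posterior law $\mu$ of $G^*$ given $\mathbf X$ then satisfies
\[
\frac1{\mu(G)}\ge\sum\frac{\mu(G+e)}{\mu(G)}=\sum\frac{p_e}{1-p_e}L_e\ge\tfrac13\ee^{-60}Q^{0.4}=:\frac1\varepsilon\,.
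\]
Thus $\Pb[\mu(G^*)>\varepsilon]\le0.05+o(1)$. Finally,
\[
\Pb[\widetilde G=G^*,\ \mu(G^*)\le\varepsilon]=\E\big[\mu(\widetilde G)\one\{\mu(\widetilde G)\le\varepsilon\}\big]\le\varepsilon=o(1)\,.\qedhere
\]
\end{proof}

\subsection{Properties of random graphs}

The next lemma bounds, for all sets $S$ at once, the number of vertices with unusually few neighbors in $S$.

\begin{lemma}\label{lem-sparse}
Let $A,B\subseteq[n]$ be nonempty sets that are equal or disjoint. Suppose that each possible edge from $A$ to $B$ is present independently with probability $p>0$. With probability at least $1-(|A||B|)^{-2}$, the following holds. For every nonempty $S\subseteq B$, the set $I=\{i\in A:|\N_i\cap S|<p|S|/8\}$ satisfies at least one of
\[
\text{\rm(a)}\quad|I|\le\ee|A|\exp\Big(-\frac{p|S|}{256}\Big)\,,\qquad\qquad\text{\rm(b)}\quad|I|\le\frac{256}p\log\frac{\ee|B|}{|S|}\,.
\]
Moreover, {\rm(a)} implies $|I|\le256|A|/(p|S|)$, and {\rm(b)} implies $|I|\le256|B|/(p|S|)$.
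\end{lemma}

\begin{proof}
Suppose that the sizes $|I|=a$ and $|S|=b$ violate both bounds. Then $a,b>256$ and $pab>128H$, where
\[
H:=a\log(\ee|A|/a)+b\log(\ee|B|/b)\ge\log(|A||B|)\,.
\]
There are at most $\ee^H$ pairs of subsets of $A$ and $B$ with these sizes. For each pair, there are at least $ab/4$ distinct possible edges from the first set to the second. By Chernoff's bound, fewer than $pab/8$ of them are present with probability at most $\ee^{-pab/32}\le\ee^{-4H}$. Summing $\ee^{-3H}$ over $a$ and $b$ proves the first claim. The second follows from $\ee^{1-z}\le1/z$ and $\log(\ee z)\le z$ for $z>0$.
\end{proof}

We also need a bound on the consensus time $T_{\rm cons}=\min\{t:\x^{(t)}=\pm\one\}$ that is uniform in the initial state. Bounds of this order are known; compare \cite[Appendix~A]{DHS25}. Appendix~\ref{appendix} gives a proof for our range of $p$.

\begin{lemma}\label{lem-consensus}
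Under the assumptions of Theorem~\ref{thm-ER}, w.h.p. $G^*$ is such that $\E[T_{\rm cons}\mid G^*]\le200n$ from every initial state.
\end{lemma}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-positive}

Fix $G\in\mathfrak D(n,k,\Delta)$. To \emph{query} a set $S$ is to run one round from the state that equals $+1$ exactly on $S$. Let $y_v\in\{0,1\}$ indicate that $v$ then holds $+1$. The mean of $y_v$ is $\theta_v(S)=|\N_v\cap S|/d_v$. To \emph{probe} $S$ is to query it $\lceil100\Delta\log n\rceil$ times and record the empirical means $\widehat\theta_v(S)$.

We use the constants $C_1=2880$ and $C_2=2C_1+3$, a sufficiently large universal constant $C_3$, and the parameters
\[
\tau=\lceil5\log n\rceil,\quad D=\Big\lceil\log_2\frac{2\Delta}k\Big\rceil,\quad g=1+\Big\lfloor\frac{\log_2k}D\Big\rfloor,\quad L=\lceil\log_4(C_1\Delta)\rceil,\quad P=gD+2L\,.
\]

\subsection{The recovery algorithm}

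\noindent\textbf{Step 1: degrees}. For each integer $0\le j\le\log_2\Delta$, probe $\lceil500\log n\rceil$ independent random sets, each containing every vertex independently with probability $2^{-j}$. Let $\widehat d_v=2^j$ for the largest $j$ such that at least half of these probes have $\widehat\theta_v>0$. The value $j=0$ always qualifies. For later probes, put $\widehat K_v(S)=\widehat d_v\,\widehat\theta_v(S)$.

\smallskip
\noindent\textbf{Step 2: levels}. Set $\ell_1(v)=0$ for all $v$. At stage $r=1,\cdots,\tau$, probe the level sets $V_j=\{u:\ell_r(u)=j\}$ for $0\le j<r$. Call $v$ \emph{calm} at stage $r$ if
\[
\sum_{j\ge\ell_r(v)}\widehat K_v(V_j)\le720k\qquad\text{and}\qquad\sum_j4^{j-\ell_r(v)}\widehat K_v(V_j)\le720\Delta\,.
\]
Set $\ell_{r+1}(v)=\ell_r(v)$ if $v$ is calm, and $\ell_{r+1}(v)=\ell_r(v)+1$ otherwise.

\smallskip
\noindent\textbf{Step 3: queries}. For each stage $r\in[\tau]$ and each offset $q\in\{0,\cdots,P-1\}$, define
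\[
s_u=\begin{cases}2^{-jD-1}\,,&\text{if $u$ is calm at stage $r$ and $\ell_r(u)\equiv q-jD\pmod P$ with $0\le j<g$}\,,\\0\,,&\text{otherwise}\,.\end{cases}
\]
The index $j=j_u$ is unique when it exists, and nonzero values of $s_u$ lie in $[\frac1{2k},\frac12]$. For each $(r,q)$, query $\lceil C_3k\Delta/g\rceil$ independent random sets, each containing every $u$ independently with probability $s_u$. Say that these queries \emph{serve} an ordered pair $(v,u)$ of distinct vertices if
\[
v\text{ is calm at stage }r\,,\qquad s_u>0\,,\qquad0\le\ell_r(u)-\ell_r(v)\le L\,.
\]

\noindent\textbf{Step 4: output}. For each pair $(v,u)$ served by at least $C_3k\Delta\log n$ queries, average the score
\[
Z=y_v\big(\one\{u\in S\}/s_u-1\big)
\]
over the queries $S$ that serve it. Put $\{u,v\}$ in $\widehat G$ if the average exceeds $1/(8\widehat d_v)$.

\smallskip
Steps 1 and 2 use $O((\log n)^2)$ probes, and hence $O(\Delta(\log n)^3)$ queries. We have $g\le k$ and $gD\ge\max\{D,\log_2k\}\ge\frac12\log_2(2\Delta)$, so $P=O(gD)$. Step 3 therefore uses $O(\tau Pk\Delta/g)=O(k\Delta D\log n)$ queries. This is the bound on $M$ in Theorem~\ref{thm-main}, and the running time is polynomial.

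\subsection{Analysis of the recovery algorithm}

\begin{lemma}\label{lem-probes}
With probability $1-O(n^{-8})$, for every $v$ and every set $S$ probed in Step 2,
\[
d_v/2\le\widehat d_v\le4d_v\,,\qquad|\N_v\cap S|/4\le\widehat K_v(S)\le8|\N_v\cap S|\,.
\]
\end{lemma}

\begin{proof}
Each $\theta_v(S)$ is either $0$ or at least $1/\Delta$. By Chernoff's bound, conditionally on the past, a probe has $\widehat\theta_v\in[\theta_v/2,2\theta_v]$ except with probability $2n^{-10}$.

A random set of density $2^{-j}$ meets $\N_v$ with probability $1-(1-2^{-j})^{d_v}$. This exceeds $0.63$ if $2^j\le d_v$, and is below $0.25$ if $2^j>4d_v$. By Hoeffding's inequality, the fraction of the sets in Step 1 that meet $\N_v$ is within $0.1$ of this value, except with probability $2n^{-10}$. A union bound gives the estimate for $\widehat d_v$, and the estimate for $\widehat K_v$ follows.
\end{proof}

From now on we condition on an outcome of Steps 1 and 2 satisfying these estimates. A vertex $v$ that is calm at stage $r$ then has
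\begin{equation}\label{eq-calm}
\#\{u\in\N_v:\ell_r(u)\ge\ell_r(v)\}\le C_1k\,,\qquad\sum_{u\in\N_v}4^{\ell_r(u)-\ell_r(v)}\le C_1\Delta\,.
\end{equation}
In particular, the levels of adjacent calm vertices differ by at most $L$. If $v$ is not calm, then the first quantity in \eqref{eq-calm} exceeds $90k$ or the second exceeds $90\Delta$.

\begin{lemma}\label{lem-served}
For every edge $\{u,v\}$, one of $(v,u)$ and $(u,v)$ is served by at least $C_3k\Delta\log n$ queries.
\end{lemma}

\begin{proof}
At stage $r$, write $w_v=4^{\ell_r(v)}$ and $W_r=\sum_vw_v$. A $k$-degenerate graph has an orientation with all out-degrees at most $k$. Charging each edge to its tail gives
\[
\sum_vw_v\,\#\{u\in\N_v:w_u\ge w_v\}\le2\sum_{\{u,v\}\in E(G)}\min\{w_u,w_v\}\le2kW_r\,.
\]
Also $\sum_v\sum_{u\in\N_v}w_u\le\Delta W_r$. The vertices that are not calm thus have total weight at most $(\frac2{90}+\frac1{90})W_r$. Their weights are multiplied by $4$, so $W_{r+1}\le1.1W_r$. It follows that
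\[
4^{\ell_{\tau+1}(v)}\le n\ee^{0.1\tau}\le\ee^{0.3\tau}\qquad\text{for every }v\,.
\]
Hence each vertex fails to be calm in at most $\tau/4$ stages.

Both endpoints of an edge are therefore calm in at least $\tau/2$ stages. After exchanging their names if necessary, $0\le\ell_r(u)-\ell_r(v)\le L$ in at least $\tau/4$ of these stages. Each such stage has $g$ offsets with $s_u>0$. So at least $C_3k\Delta\tau/4$ queries serve $(v,u)$.
\end{proof}

The next lemma shows that the levels queried together do not interfere. It does not assume that $u$ and $v$ are adjacent.

\begin{lemma}\label{lem-interference}
If the queries for $(r,q)$ serve $(v,u)$, then $1+\sum_{z\in\N_v}s_z\le C_2ks_u$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_r$, and let $z\in\N_v$ have $s_z>0$. Both $z$ and $v$ are calm, so $|\ell(z)-\ell(u)|\le2L$. The integers $\ell(z)-\ell(u)$ and $(j_u-j_z)D$ are congruent modulo $P$ and differ by less than $P$. They are therefore equal. Thus $\ell(z)-\ell(u)$ is a multiple of $D$, and $s_z/s_u=2^{\ell(z)-\ell(u)}$.

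We split the sum of $s_z/s_u$ over such $z$ into three parts. Vertices with $\ell(z)=\ell(u)$ contribute at most $C_1k$, by \eqref{eq-calm} and $\ell(u)\ge\ell(v)$. Vertices with $\ell(z)\le\ell(u)-D$ contribute at most $\Delta2^{-D}\le k$. If $\ell(z)\ge\ell(u)+D$, then
\[
2^{\ell(z)-\ell(u)}\le2^{-D}4^{\ell(z)-\ell(u)}\le2^{-D}4^{\ell(z)-\ell(v)}\,,
\]
so these vertices contribute at most $2^{-D}C_1\Delta\le C_1k$. Finally, $1\le2ks_u$.
\end{proof}

Consider a query $S$ that serves $(v,u)$. Since $\E[y_v\mid S]=|\N_v\cap S|/d_v$, its score satisfies
\[
\E Z=\frac{1-s_u}{d_v}\one\{u\in\N_v\}\,,\qquad|Z|\le2k\,.
\]
Given the value of $\one\{u\in S\}$, the mean of $y_v$ is at most $(1+\sum_{z\in\N_v}s_z)/d_v$. Lemma~\ref{lem-interference} then gives
\[
\E Z^2\le\frac{C_2ks_u}{d_v}\cdot\frac{1-s_u}{s_u}\le\frac{C_2k}{d_v}\,.
\]
The queries in Step 3 are independent, and Steps 1 and 2 determine which of them serve $(v,u)$. By Bernstein's inequality, an average of $m\ge C_3k\Delta\log n$ such scores deviates from its mean by $1/(32d_v)$ or more with probability at most $2\exp(-c'm/(kd_v))$. Here $c'>0$ depends only on $C_2$, so this is at most $n^{-10}$ for large $C_3$.

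Suppose that no such deviation occurs. The average is then below $1/(32d_v)$ for a non-edge and above $1/(4d_v)$ for an edge. By Lemma~\ref{lem-probes}, the threshold $1/(8\widehat d_v)$ lies between these two values. Every edge is tested by Lemma~\ref{lem-served}, so $\widehat G=G$. A union bound completes the proof of Theorem~\ref{thm-main}.\qed

\section{Proof of Theorem~\ref{thm-negative}}\label{sec-negative}

We construct a random graph that lies in $\mathfrak D(n,k,\Delta)$ w.h.p., and apply Lemma~\ref{lem-posterior} to it.

\subsection{A layered random graph}

Put
\[
\kappa=\frac k{20}\,,\qquad h=1+\big\lfloor\log_4\min\{\Delta/k,n^{\delta/3}\}\big\rfloor\,,\qquad n_r=4^{r-1}\lceil kn^{\delta/3}\rceil\quad(1\le r\le h)\,.
\]
By \eqref{eq-assumption},
\begin{equation}\label{eq-h}
\frac\delta5\log(2\Delta/k)\le h\le\log n\,,\qquad\sum_{r=1}^hn_r\le3kn^{2\delta/3}\le\frac{kn}{4\Delta}\,.
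\end{equation}
Fix disjoint \emph{layers} $V_1,\cdots,V_h\subseteq[n]$ with $|V_r|=n_r$, and call their elements \emph{hubs}. Join distinct hubs in $V_r$ and $V_\ell$ independently with probability
\[
p_{r\ell}:=\frac\kappa{(1+|r-\ell|)^2\min\{n_r,n_\ell\}}\,.
\]
The remaining edges are deterministic. There are at least $3n/4$ non-hubs, and we place them on a path. We then join each hub to $\lfloor\Delta/2\rfloor$ non-hubs, running cyclically through the non-hubs. By \eqref{eq-h}, every non-hub has degree at most $k/6+3\le k$. This defines $G^*$.

A hub in $V_r$ has in expectation at most $2\kappa$ neighbors in $V_1\cup\cdots\cup V_r$. It has in expectation at most $3\kappa4^{h-1}\le0.15\Delta$ neighbors among all hubs. By Chernoff's bound, w.h.p. these two counts are at most $k$ and $\Delta/2$, respectively, for every hub. All hubs then have degrees in $[\Delta/3,\Delta]$. Deleting the non-hubs, and then $V_h,\cdots,V_1$ in this order, shows that $G^*\in\mathfrak D(n,k,\Delta)$.

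Call a realization of $G^*$ \emph{admissible} if these degree bounds hold and the conclusion of Lemma~\ref{lem-sparse} holds for every ordered pair of layers. Since $h^2n_1^{-4}=o(1)$, the graph $G^*$ is admissible w.h.p.

For $S\subseteq[n]$, write $S_r=S\cap V_r$ and $s_r=|S_r|/n_r$, and define
\[
F_r(S):=\frac{s_r}{n_r}\sum_{i\in V_r}\frac1{1+|\N_i\cap S|}\,.
\]
A random subset of $V_r$ of density $1/\kappa$ makes $F_r$ of order $1/\kappa$. The key proposition says that even the sum over all layers is never of larger order.

\begin{proposition}\label{prop-layers}
In an admissible graph, $\sum_{r=1}^hF_r(S)\le12000/\kappa$ for every $S\subseteq[n]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-negative} assuming Proposition~\ref{prop-layers}]
Give each pair $e$ inside $V_r$ the weight $w_e=1/\big(h\binom{n_r}2\big)\le4/(hn_r^2)$, and give all other pairs weight $0$. For pairs inside $V_r$ we have $p_e/w_e=\kappa h(n_r-1)/2\ge Q:=n^{\delta/3}$.

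Let $G$ be admissible. Each hub has at most $k=o(n_1)$ neighbors in its own layer, so the first condition in \eqref{eq-posterior} holds. For any state $\x$, with $S=\{i:x_i=1\}$,
\[
\sum_{e\notin G}w_ec_e(\x)\le\sum_{r=1}^h\frac4{hn_r^2}\cdot\frac3\Delta\sum_{i,j\in V_r}\frac1{1+A_{ij}(\x)}
=\frac{12}{h\Delta}\sum_{r=1}^h\big(F_r(S)+F_r(S^c)\big)\le\frac{6\cdot10^6}{hk\Delta}\,.
\]
By Lemma~\ref{lem-cost} and \eqref{eq-h}, the weighted relative entropy in \eqref{eq-posterior} is at most $3\cdot10^7(c/\delta)\log n$. For small $c=c(\delta)$, this is at most $(\log Q)/100$. Lemma~\ref{lem-posterior} gives $\Pb[\widetilde G=G^*]\le0.05+o(1)$. Since $G^*\in\mathfrak D(n,k,\Delta)$ w.h.p., some member of this class is recovered with probability at most $0.1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-layers}}

We may assume that $S$ contains a hub. For $z\in\mathbb Z$, put $b_z=2^{|z|}/(1+|z|)^2$. Then
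\begin{equation}\label{eq-b}
\sum_{z\in\mathbb Z}\frac1{b_z}=23\,,\qquad p_{r\ell}\,n_\ell=\kappa\,b_{\ell-r}2^{\ell-r}\ge\frac\kappa{h^2}\,.
\end{equation}
Let $\Lambda=512(\log n)^3$. Since $k\ge(\log n)^{11}$ and $h\le\log n$, we have $\kappa\ge h^4\Lambda^2$.

\smallskip
\noindent\textbf{Typical vertices}. Choose $\alpha\in[h]$ to maximize $2^\alpha s_\alpha$. For every $r$, \eqref{eq-b} gives
\[
\mu_r:=p_{r\alpha}|S_\alpha|=\kappa\,b_{\alpha-r}2^{\alpha-r}s_\alpha\ge\kappa\,b_{\alpha-r}s_r\,.
\]
Apply Lemma~\ref{lem-sparse} to $I_r=\{i\in V_r:|\N_i\cap S_\alpha|<\mu_r/8\}$. If (a) holds, then $|I_r|\le256n_r/\mu_r$, and we put $J_r=\varnothing$. Otherwise (b) holds, and we put $J_r=I_r$. In both cases,
\begin{equation}\label{eq-typical}
\frac{s_r}{n_r}\sum_{i\in V_r\setminus J_r}\frac1{1+|\N_i\cap S|}\le\frac{(8+256)s_r}{\mu_r}\le\frac{264}{\kappa\,b_{\alpha-r}}\,,
\end{equation}
and
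\begin{equation}\label{eq-J}
\frac{|J_r|}{n_r}\le\frac{256\log(\ee n)}{p_{r\alpha}n_r}\le\frac\Lambda\kappa\,.
\end{equation}

\noindent\textbf{Exceptional vertices}. It remains to bound
\[
R_r:=\frac{s_r}{n_r}\sum_{i\in J_r}\frac1{1+|\N_i\cap S|}\,.
\]
Call layer $r$ \emph{heavy} if $s_r>1/(h\Lambda)$. If $r$ is not heavy, then $R_r\le1/(h\kappa)$ by \eqref{eq-J}.

If there are heavy layers, choose $\beta$ among them to maximize $2^{-\beta}s_\beta$. Note that the sign of the exponent is opposite to that in the choice of $\alpha$. Let $r$ be heavy. By \eqref{eq-b},
\[
\nu_r:=p_{r\beta}|S_\beta|\ge\frac\kappa{h^3\Lambda}\ge h\Lambda>256\log(\ee n)\,.
\]
Apply Lemma~\ref{lem-sparse} to $I'_r=\{i\in V_r:|\N_i\cap S_\beta|<\nu_r/8\}$. Alternative (a) would force $I'_r=\varnothing$, so (b) holds in any case. Thus $|I'_r|\le256/(p_{r\beta}s_\beta)$. Splitting $J_r$ according to membership in $I'_r$, and using \eqref{eq-b} and \eqref{eq-J}, we get
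\[
R_r\le\frac{8|J_r|}{n_r\nu_r}+\frac{s_r|I'_r|}{n_r}\le\frac8{h\kappa}+\frac{256\,s_r}{\kappa\,b_{r-\beta}2^{r-\beta}s_\beta}\le\frac8{h\kappa}+\frac{256}{\kappa\,b_{r-\beta}}\,.
\]
The last inequality uses $s_r\le2^{r-\beta}s_\beta$, which holds by the choice of $\beta$.

Summing these bounds and \eqref{eq-typical} over $r$ gives
\[
\sum_{r=1}^hF_r(S)\le\frac{23\cdot(264+256)+8}\kappa\le\frac{12000}\kappa\,.
\]
This proves the proposition.\qed

\section{Proofs of Theorems~\ref{thm-nonadaptive} and \ref{thm-ER}}

\subsection{Non-adaptive schemes}

Suppose that a non-adaptive scheme and an estimator succeed with probability above $0.1$ on every connected planar graph in $\mathfrak D(n,3,\Delta)$. This class is closed under relabeling. We may therefore relabel the vertices by a uniform permutation, stored in the seed, and undo the relabeling in the output. The guarantee is preserved, and each $\x_m^{(0)}$ now has exchangeable coordinates.

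Let $d=\Delta-1$ and $q=\lfloor n/(\Delta+1)\rfloor$. Fix distinct hubs $a_1,b_1,\cdots,a_q,b_q$. Place all other vertices on one path, and choose disjoint subpaths $B_1,\cdots,B_q$ with $d$ vertices each. Join both $a_r$ and $b_r$ to all of $B_r$. Finally, include each edge $e_r=\{a_r,b_r\}$ independently with probability $1/2$.

The resulting graph is connected and has maximum degree at most $\Delta$. It is planar, because the join of an edge and a path is planar and all edges outside these pieces are bridges. Deleting the path from one end shows that it is $3$-degenerate.

Fix a realization $G$ and an index $r$ with $e_r\notin G$, and drop the subscript $r$. We claim that
\begin{equation}\label{eq-planar}
\E_G\frac1{1+A_{ab}(\x_m^{(t)})}\le\frac8d\qquad\text{for all }m\text{ and all }t\ge0\,.
\end{equation}
For $t=0$, the denominator is the size of the opinion class of $b$ within $B\cup\{b\}$. The reciprocals of these class sizes, summed over the $d+1$ vertices, total at most $2$. By exchangeability, the expectation is at most $2/(d+1)$.

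For $t\ge1$, condition on $\x_m^{(t-1)}$. Suppose that $K\ge1$ vertices of $B$ hold the opinion $\sigma$. Then $b$ adopts $\sigma$ with probability $K/d$. At least $K-1$ of these vertices have a successor on the subpath $B$. Each successor copies its predecessor with probability at least $1/4$, independently of the others and of $b$. So the number of vertices of $B$ holding $\sigma$ at time $t$ dominates a variable $Y\sim\mathbf B(K-1,1/4)$, and $\E[1/(1+Y)]\le4/K$. Each of the two opinions contributes at most $4/d$, which proves \eqref{eq-planar}.

The same bound holds with $a$ and $b$ exchanged. Lemma~\ref{lem-cost} now gives
\[
\KL(\Pb_G\,\|\,\Pb_{G+e_r})\le16MT/d^2\le32c\log n\,.
\]
Take $w_{e_r}=1/q$ and $Q=q/2\ge n^{\delta/2}$. At least a third of the edges $e_r$ are absent w.h.p., so Lemma~\ref{lem-posterior} applies for small $c=c(\delta)$. The average success probability is then at most $0.05+o(1)$. This contradiction proves Theorem~\ref{thm-nonadaptive}.\qed

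\subsection{\ER graphs}

W.h.p., $G^*$ is a graph $G$ with the following properties. All $d_i$ are at least $np/2$. At least a third of the possible edges are absent. The conclusions of Lemma~\ref{lem-consensus}, and of Lemma~\ref{lem-sparse} with $A=B=[n]$, both hold.

For any nonempty $S$, either alternative in Lemma~\ref{lem-sparse} gives $|I|\le256n/(p|S|)$. Hence
\[
\sum_{i\in[n]}\frac{|S|}{1+|\N_i\cap S|}\le\frac{8n}p+|S||I|\le\frac{264n}p\,.
\]
Let $w$ be uniform on the possible edges, so that $w_e\le2/(n(n-1))$ and we may take $Q=n$. Applying the last bound to both opinion classes of a state $\x$ gives
\[
\sum_{e\notin G}w_ec_e(\x)\le\frac2{n(n-1)}\cdot\frac2{np}\cdot\frac{528n}p\,\one\{\x\ne\pm\one\}\le\frac{2200}{n^2p^2}\,\one\{\x\ne\pm\one\}\,.
\]
Given the earlier trajectories and the seed, each trajectory has in expectation at most $\min\{T,200n\}$ rounds before consensus. By Lemma~\ref{lem-cost},
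\[
\sum_{e\notin G}w_e\KL(\Pb_G\,\|\,\Pb_{G+e})\le\frac{440000\,M\min\{T,n\}}{n^2p^2}\le\frac{\log n}{100}\,.
\]
Theorem~\ref{thm-ER} follows from Lemma~\ref{lem-posterior}.\qed

\section{Proof of Theorem~\ref{thm-instance}}\label{sec-instance}

Write $\psi=\psi(G)$, and note that $1\le\psi\le n^2$. For the set $U$ under consideration, write $r_v=|\N_v\cap U|$, and let $E(U)$ be the set of edges inside $U$.

\subsection{Item-(i)}

We maintain a set $U$, initially $[n]$, such that all edges with an endpoint outside $U$ are known. In particular, $b_v=|\N_v\setminus U|$ is known. The procedure stops when $|U|\le1$.

Let $\lambda=20\log n$. For $B=1,2,4,\cdots$ in turn, we run $\lceil2\log_2n\rceil$ stages with budget $B$. A stage queries $\lceil80\lambda B\rceil$ independent uniform subsets $S\subseteq U$. For $u,v\in U$, it computes the sums
\[
Y_v=\sum y_v\,,\qquad Z_{vu}=\sum y_v\big(2\cdot\one\{u\in S\}-1\big)
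\]
over these queries. A vertex $v\in U$ is \emph{resolved} if one of two rules applies.
\begin{itemize}
\item If $\max_{u\in U}Z_{vu}>3\sqrt{\lambda Y_v}$, declare $\N_v\cap U=\{u\in U:Z_{vu}>\sqrt{\lambda Y_v}\}$.
\item If $Y_v=0$ and $b_v+1\le2B$, declare $\N_v\cap U=\varnothing$.
\end{itemize}
At the end of the stage, all resolved vertices are removed from $U$.

We claim that, except with probability $O(n^{-8})$ per stage, all declarations are correct and every $v\in U$ with $d_v(1+r_v)\le B$ is resolved. If $r_v=0$, then $Y_v=0$ and $b_v=d_v$, and both claims are immediate.

Let $r_v\ge1$. Given $Y_v$, the variable $Z_{vu}$ is a sum of $Y_v$ independent signs with mean $\one\{u\in\N_v\}/r_v$. By Hoeffding's inequality, it is within $\sqrt{\lambda Y_v}$ of its conditional mean, except with probability $2n^{-10}$. Assume that this holds for all $u$. The first rule can then apply only if $Y_v/r_v>2\sqrt{\lambda Y_v}$, in which case it is correct. It does apply if $Y_v>16\lambda r_v^2$.

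Each query has $y_v=1$ with probability $r_v/(2d_v)\ge1/(2(b_v+1))$. So the second rule applies wrongly with probability at most $\ee^{-20\lambda}$. If $d_v(1+r_v)\le B$, then $\E Y_v\ge40\lambda r_v^2$. By Chernoff's bound, $Y_v>16\lambda r_v^2$ except with probability $\ee^{-5\lambda}$. This proves the claim.

To bound the number of stages, let $w(U)=\sum_{v\in U}1/d_v$, and suppose that $|U|\ge2$. Applying the definition of $\psi$ repeatedly, we can order $U$ so that each vertex $v$ other than the last has at most $\psi/d_v-1$ later neighbors in $U$. Hence
\[
\sum_{v\in U}(1+r_v)=|U|+2|E(U)|\le|U|+2\psi w(U)-2(|U|-1)\le2\psi w(U)\,.
\]
When $B\ge4\psi$, every unresolved vertex has $1/d_v<(1+r_v)/(4\psi)$. Each such stage therefore reduces $w(U)$ by at least half. We have $2/n<w(U)\le n$ while $|U|\ge2$, so the procedure stops with a budget $B<8\psi$. It uses $O(\psi(\log n)^2)$ queries in $O((\log n)^2)$ stages. A union bound over the stages finishes the proof.\qed

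\subsection{Item-(ii)}

Choose $U$ with $|U|\ge2$ such that $d_v(1+r_v)\ge\psi$ for all $v\in U$. Since $\psi\ge8000$, all these vertices have $d_v\ge2$.

If $E(U)=\varnothing$, let $e$ be any pair in $U$. Both endpoints have degree at least $\psi$, so Lemma~\ref{lem-cost} gives $\KL(\Pb_G\,\|\,\Pb_{G+e})\le2MT/\psi$. By Pinsker's inequality, we may take $G'=G+e$.

Now suppose that $E(U)\ne\varnothing$. For $e=\{u,v\}\in E(U)$, let $c_e$ be the cost of $e$ as a non-edge of $G-e$. The term $c_{v\to u}$ of this cost is at most $1/((d_v-1)A_{vu})$, where $d_v$ and $A_{vu}$ are computed in $G$. There are only two opinions, so $\sum_{u\in\N_v}1/A_{vu}(\x)\le2$. Thus, for every state $\x$,
\[
\sum_{e\in E(U)}c_e(\x)\le\sum_{v\in U:\,r_v\ge1}\frac4{d_v}\le\sum_{v\in U}\frac{8r_v}\psi=\frac{16|E(U)|}\psi\,.
\]
Some $e\in E(U)$ therefore has $\E_G\sum_{m}\sum_{t<T}c_e(\x_m^{(t)})\le16MT/\psi\le1/500$. Put $G'=G-e$, which has no isolated vertices.

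Halt the experiment just before any round whose cost would bring the accumulated cost of $e$ above $1/50$. By Markov's inequality, this happens with $\Pb_G$-probability at most $0.1$. By the one-round bound in Lemma~\ref{lem-cost} and the chain rule, the law of the halted transcript under $G'$ has relative entropy at most $1/50$ with respect to its law under $G$. By Pinsker's inequality, these laws are within $0.1$ in total variation. For every event $\mathcal E$, we conclude that
\[
\Pb_G[\mathcal E]\le0.1+\Pb_G[\mathcal E,\text{ no halt}]\le0.2+\Pb_{G'}[\mathcal E]\,.
\]
This proves Item-(ii).\qed

\smallskip
The same argument applies to the out-edges of a vertex of out-degree $\Delta\ge2$ in a directed graph. Their costs sum to at most $4/\Delta$ in each round, so one of them has expected total cost at most $4MT/\Delta^2$. If $MT\le\Delta^2/2000$, deleting this edge changes the law of the transcript by at most $0.2$ in total variation.

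\appendix
\section{Deferred proof from Section 2}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{lem-consensus}]
We use three facts that hold w.h.p. when $np/\log n\to\infty$.

First, all in-degrees and out-degrees are $(1+o(1))np$, by Chernoff's bound. Second, the stationary law $\pi$ of the random walk on $G^*$ satisfies $\pi_i=(1+o(1))/n$ for all $i$. For undirected graphs this follows from the degrees. For directed graphs it is \cite[Theorem~2 and Remark~3]{CF12}.

Third, the adjacency matrix $\mathbf A$ satisfies $\|\mathbf A-p\one\one^\top\|=o(np)$. This follows from the matrix Bernstein inequality \cite[Theorem~1.6]{Tro12}. It states that independent centered $n\times n$ matrices $Z_e$ of norm at most $1$ satisfy
\[
\Pb\Big[\Big\|\sum Z_e\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big)\,,\quad\sigma^2=\max\Big\{\Big\|\sum\E Z_eZ_e^\top\Big\|,\Big\|\sum\E Z_e^\top Z_e\Big\|\Big\}\,.
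\]
We apply it to $\mathbf A-\E\mathbf A$, with $\sigma^2\le np$ and $t=4\sqrt{np\log n}$.

Fix a graph with these properties and a state other than consensus. Let $S$ be an opinion class with $1\le|S|\le n/2$, and let $\theta_i=|\N_i\cap S|/d_i$. The degree estimate gives $\sum_i\theta_i=(1+o(1))|S|$. Also $\|\mathbf A\one_S\|\le p|S|\sqrt n+o(np)\sqrt{|S|}$, so $\sum_i\theta_i^2\le(1/2+o(1))|S|$. Hence $\sum_i\theta_i(1-\theta_i)\ge|S|/3$.

Let $W=\pi(S)$, and let $W'$ be the $\pi$-measure of the same opinion one round later. Then $\E W'=W$. Since $1/(2n)\le\pi_i\le2/n$ and the updates are independent,
\[
V:=\operatorname{Var}W'=\sum_i\pi_i^2\theta_i(1-\theta_i)\ge\frac W{24n}\,,\qquad\E(W'-W)^3\le\frac2nV\le4WV\,.
\]
It follows that $\E[(W'-W)^2(W'+W)]\le6WV$.

As is classical for the Wright--Fisher model, we use the binary entropy $H$ as a potential. The binary relative entropy satisfies
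\[
\operatorname{kl}(a\,\|\,b)=\int_b^a\frac{a-z}{z(1-z)}\,\mathrm dz\ge\frac{(a-b)^2}{2(a+b)}\,.
\]
By the Cauchy--Schwarz inequality,
\[
H(W)-\E H(W')=\E\operatorname{kl}(W'\,\|\,W)\ge\E\frac{(W'-W)^2}{2(W'+W)}\ge\frac{V^2}{12WV}\ge\frac1{288n}\,.
\]
The value $H(W)$ lies in $[0,\log2]$ and does not depend on which opinion is tracked. Summing the last inequality over the rounds before consensus gives $\E T_{\rm cons}\le288n\log2\le200n$.
\end{proof}

\end{document}
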